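# Nearly Tight Excess Risk Bounds for Gaussian Posteriors in Agnostic Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inference in latent Gaussian models usually produces one Gaussian distribution and predicts by averaging over it. Known agnostic guarantees for such predictors are weaker than those for unrestricted mixtures, and it has not been clear whether the analysis, the algorithm or the Gaussian family is responsible. This paper answers the question for logistic regression. We consider the expected excess risk of possibly randomized learners, given $n$ examples in the unit ball of $\mathbb R^M$, against point estimates of norm at most $B$. For log loss, with $M\ge2$ and $B\ge1$, the restriction to one Gaussian multiplies the minimax excess risk by $\max\{1,\min\{B^{1/2},(B^2/M)^{1/3},(n/M)^{1/3}\}\}$, up to factors polylogarithmic in $nB$. In fixed dimension this gives the rate $\min\{\sqrt B/n,\ n^{-2/3}\}$. The upper bound comes from a new algorithm that adjusts the moments of a tempered posterior. For the smoothed log loss, with a fixed smoothing constant and $B$ above a threshold depending on that constant, the optimal rate for Gaussians is $\sqrt{\min\{M,B^2,n\}/n}$. Hence the exponent $1/2$ in the bound of Sheth and Khardon cannot be improved by any method that outputs a Gaussian, including direct loss minimization.

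## 1 Introduction

Gaussian approximations are the standard way to make inference tractable in latent Gaussian models. Variational inference, the Laplace approximation, expectation propagation and direct loss minimization optimize different criteria, but each returns a mean and a covariance and predicts by averaging the likelihood over that Gaussian. It is therefore natural to ask what is lost by this form of output, however the mean and covariance are computed.

Sheth and Khardon [18], building on PAC-Bayes analyses such as [1], proved agnostic bounds for the Bayesian predictor of a variational Gaussian against any point estimate. In generalized linear models their bound uses a smoothed log loss and decays as $n^{-1/2}$ up to logarithms. They also proposed direct loss minimization as a possibly better algorithm, and analyzed it in [19]. For comparison, the exact posteriors of logistic regression, averaged over time, have excess log loss $O(M\log(nB)/n)$ [12, 7], and can be implemented in polynomial time [7, 6]. This leaves two questions. Can a better Gaussian attain the fast rate for the smoothed loss? And what can Gaussians attain for the log loss itself?

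Several later results bear on the second question. The closest is the Gaussian aggregating forecaster [10], which predicts with one Gaussian and has regret $O(MB^2+MB\log n)$. Predictors of a different form achieve regret $O(MB\log n)$ [9] and excess risk $O((M+B^2)/n)$ [16]. Logarithmic regret for approximate posteriors is also known under additional curvature or stochastic assumptions [5, 17]. On the negative side, point estimates cannot have a fast rate with polynomial dependence on $B$ [8]. That lower bound does not cover averages over a Gaussian, as the result of [10] shows.

In this paper we answer both questions for logistic regression. For log loss and $M\ge2$ we determine the minimax excess risk of Gaussian learners, up to logarithms, jointly in $M$, $B$ and $n$. When $B\ge M^2$ and $n\ge M$ it equals
$$\min\Big\{\frac{M\sqrt B}{n},\ \Big(\frac Mn\Big)^{2/3}\Big\}.$$
The lower bound shows that no Gaussian learner, even with a full covariance matrix and unlimited computation, has the logarithmic dependence on $B$ of exact inference. The upper bound holds for arbitrary sequences. It reduces the dependence on $B$ in [10] to $\sqrt B$ up to logarithms, at a higher computational cost.

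For the smoothed loss we prove a lower bound of order $\sqrt{M/n}$ for all Gaussian learners, when $M\le\min\{n,B^2\}$ and $B$ exceeds a constant that depends on the smoothing. In this range the bound of [18], with its free parameter tuned, is optimal up to logarithms. Unrestricted mixtures attain $O(M\log(nB)/n)$ for the same loss.

The two lower bounds have different causes. Under log loss, Gaussian tails are too light to insure cheaply against examples that have not been seen. Smoothing removes this difficulty, but it creates separated optima, and one Gaussian cannot hedge between them.

## 2 Preliminaries

### 2.1 Model, Losses and Risk

Examples $(x,y)$ are drawn i.i.d. from an arbitrary distribution $D$, with $x\in\mathbb R^M$, $\|x\|_2\le1$ and $y\in\{-1,1\}$. The likelihood is $\sigma(yw^Tx)$, where $\sigma(u)=1/(1+e^{-u})$. It depends on an example only through $z=yx$, so we treat $D$ as a distribution over $z$ in the unit ball. We write $\ell(u)=-\log\sigma(u)$.

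A distribution $q$ over $w$ defines the Bayesian predictor $p_q(z)=\mathrm E_{q}[\sigma(w^Tz)]$. For $0\le\alpha<1$ let
$$f(p)=-\log\big((1-\alpha)p+\alpha\big),\qquad r(q)=\mathrm E_{z\sim D}[f(p_q(z))].$$
The case $\alpha=0$ is the log loss, and $\alpha>0$ is the smoothed log loss of [18]. We write $r(w)$ for the risk of a point estimate. The learner and the competitor are always evaluated with the same $\alpha$.

### 2.2 Gaussian Learners

A *learner* is a possibly randomized map from $n$ examples to a distribution $q$. It is a *Gaussian learner* if $q$ is always of the form $\mathcal N(m,V)$ with $V\succeq0$. We put no bounds on $m$ or $V$, and point estimates are included. For $B\ge1$ define
$$\mathcal E^{\alpha}_{\rm Gau}=\inf_{\text{Gaussian learners}}\ \sup_D\Big\{\mathrm E[r(q)]-\min_{\|w\|_2\le B}r(w)\Big\},$$
where the expectation is over the sample and the learner's randomness. Define $\mathcal E^\alpha_{\rm all}$ in the same way over all learners. Our bounds use
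$$\varepsilon=\min\Big\{1,\frac B{\sqrt n},\frac Mn\Big\},\qquad \kappa=\max\Big\{1,\min\Big\{B^{1/2},\Big(\frac{B^2}M\Big)^{1/3},\Big(\frac nM\Big)^{1/3}\Big\}\Big\},\qquad \Lambda=\log(enB).$$
Note that $\kappa>1$ implies $\varepsilon=M/n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript $\alpha$ allows dependence on $\alpha$.

### 2.3 Standard Tools

The *compression lemma* (the Donsker–Varadhan inequality) states that $\mathrm E_\rho[\varphi]\le \mathrm{KL}(\rho\|\pi)+\log\mathrm E_\pi[e^\varphi]$. We also use three facts about log-concave distributions.

* **(F1)** Linear images of log-concave distributions are log-concave [14].
* **(F2)** A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1, and $\Pr(|X|>u)\le e^{1-u}$ [14, Section 5].
* **(F3)** If a density on $\mathbb R^M$ is the product of $e^{-\|w\|^2/(2v)}$ and a log-concave function, then every 1-Lipschitz function has variance at most $v$ under it [4].

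Finally, we use the following form of Assouad's lemma [20], which follows from Pinsker's inequality.

**Lemma 1.** *Let $P_+,P_-$ be distributions on $[-1,1]$, and let $d\le M$ satisfy $\mathrm{KL}(P_+\|P_-)\le d/(2n)$. For $\omega\in\{+,-\}^d$, let $D_\omega$ draw $j$ uniformly from $\{1,\dots,d\}$, draw $t\sim P_{\omega_j}$, and output $z=te_j$. If $\omega$ is uniform, then any estimate of $\omega_j$ from $n$ examples errs with probability at least $1/4$.*

## 3 Anchors

Both lower bounds need examples on which posterior variance is costly. This is not automatic, because under misspecification an average can predict better than every point estimate. We construct a two-point distribution on which a point estimate is optimal and the excess risk grows linearly with a small variance.

Let $a=\log3$, so that $\sigma(2a)=9/10$ and $\sigma(-a)=1/4$. Choose $\beta\in(0,1)$ and $\gamma>0$ such that
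$$\beta\,|f'(9/10)|=25\gamma,\qquad(1-\beta)\,|f'(1/4)|=24\gamma .$$
For log loss this gives $\beta=15/19$. For a real random variable $U$, possibly constant, define
$$A(U)=\beta f\big(\mathrm E\,\sigma(2aU)\big)+(1-\beta)f\big(\mathrm E\,\sigma(-aU)\big)-A^\star,\qquad A^\star=\beta f(9/10)+(1-\beta)f(1/4).$$
The *anchor of coordinate $j$ at value $k\ge 2a$* outputs $z=2ae_j/k$ with probability $\beta$ and $z=-ae_j/k$ otherwise. The risk of $q$ on this anchor is $A^\star+A(w_j/k)$, where $w\sim q$.

**Lemma 2 (Cost of Variance).** *We have $A(1)=0$. There is $c_0\in(0,1]$, depending only on $\alpha$, such that every Gaussian $U$ satisfies*
$$A(U)\ge c_0\min\{1,\mathrm E(U-1)^2\}.\tag{1}$$
*For log loss and a constant $u\ge1$, we also have $A(u)\le u/4$.*

*Proof.* Let $H=\tanh(aU/2)\in(-1,1)$. Then $\sigma(2aU)=\frac12+\frac H{1+H^2}$ and $\sigma(-aU)=\frac12-\frac H2$. Bounding the convex function $f$ by its tangents at $9/10$ and $1/4$ gives
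$$A(U)\ge\gamma\,\mathrm E\Big[4+12H-\frac{25H}{1+H^2}\Big]=\gamma\,\mathrm E\Big[\frac{(2H-1)^2(3H+4)}{1+H^2}\Big]\ge\frac\gamma2\,\mathrm E(2H-1)^2 .$$
As a function of $U$, $H$ is increasing, equals $1/2$ at $U=1$, and has derivative bounded away from zero on $[0,2]$. Hence $(2H-1)^2\ge c\min\{1,(U-1)^2\}$. For Gaussian $U$, the variable $Y=(U-1)^2$ satisfies $\mathrm EY^2\le3(\mathrm EY)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge\mathrm EY/2)\ge1/12$, and (1) follows.

For the last claim, the first term of $A(u)$ decreases in $u$, and the second has slope at most $4a/19<1/4$. $\square$

## 4 Lower Bounds for Gaussian Learners

### 4.1 Log Loss

The construction anchors one coordinate at $k^2$ using frequent examples, and anchors the others at $k$ using rare examples. It then hides a few outliers, each appearing with probability $1/(2n)$. The competitor knows where the outliers are and moves only the coordinates concerned. The learner must either spread its Gaussian, which the anchors penalize, or suffer a loss of order $k^2$ on the outliers that it has not seen.

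**Theorem 3 (Lower Bound for Log Loss).** *For all $M\ge2$, $n\ge1$ and $B\ge1$, we have $\mathcal E^0_{\rm all}\ge c\,\varepsilon$ and $\mathcal E^0_{\rm Gau}\ge c\,\kappa\,\varepsilon$.*

*Proof.* The first bound is standard, and a proof is included in the supplementary material. It implies the second when $\kappa<32$. We therefore assume that $k=\kappa/2\ge16$. Let $d=M-1$ and number the coordinates $0,\dots,d$. By the definition of $\kappa$,
$$k^4\le B^2/16,\qquad dk^3\le B^2/8,\qquad dk^3\le n/8.\tag{2}$$

*The distributions.* Let $g=\lceil2k/c_0\rceil$ and $b=\lceil d/g\rceil$. Divide $\{1,\dots,bg\}$ into $b$ blocks of size $g$, and choose independently a uniform index $J_i$ from each block $i$. Let $I_j$ indicate that $j$ was chosen, so that $\mathrm E I_j=1/g$. Define $o_j=(e_j-e_0)/2$ for $j\le d$ and $o_j=0$ for $j>d$. The distribution $D_J$ is a mixture of the following types of examples:

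* for each $j=1,\dots,d$, the anchor of coordinate $j$ at $k$, with probability $p_1=k^2/(64c_0gn)$;
* for each block $i$, the outlier $o_{J_i}$, with probability $1/(2n)$;
* the anchor of coordinate $0$ at $k^2$, with the remaining probability $p_0$.

Since $p_1\le k/(128n)$, (2) gives $dp_1\le1/(2k^2)$ and $b/(2n)\le1/(16k^3)$. In particular, $p_0\ge1/2$.

*The competitor.* Let $\hat w_0=k^2$. For $1\le j\le d$, let $\hat w_j=k^2$ if $I_j=1$ and $\hat w_j=k$ otherwise. Using $b\le 1+d/(2k)$ and (2),
$$\|\hat w\|_2^2\le(1+b)k^4+dk^2\le2k^4+dk^3\le B^2 .$$
The competitor has loss $\log2$ on every chosen outlier, and every predictor has loss $\log 2$ at $z=0$. Therefore
$$r(q)-r(\hat w)=\sum_{j=1}^d\Big[\frac{p_0}dA\Big(\frac{w_0}{k^2}\Big)+p_1A\Big(\frac{w_j}k\Big)-\frac{I_j}{2n}\log p_q(o_j)\Big]-\sum_{j=1}^dI_j\Big[p_1A(k)+\frac{\log2}{2n}\Big].\tag{3}$$
By Lemma 2, each term of the second sum has expectation at most
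$$\frac{p_1k}{4g}+\frac1{2gn}\le\frac{c_0p_1}8+\frac{32c_0p_1}{k^2}\le\frac{c_0p_1}4.\tag{4}$$

*The learner.* The three parts of each term in the first sum are non-negative. Let $F_j$ be the event that the learner's Gaussian satisfies both $\mathrm E_q(w_0-k^2)^2\le k^2$ and $\mathrm E_q(w_j-k)^2\le k^2$.

If $F_j$ fails, then (1) shows that the $j$th term is at least $\min\{c_0/(2dk^2),\,c_0p_1\}=c_0p_1$.

If $F_j$ holds, then $w^To_j$ is Gaussian with mean at most $(3k-k^2)/2\le-k^2/4$ and standard deviation at most $k$, whatever the correlation between $w_0$ and $w_j$. Since $\sigma(u)\le e^{u/4}$ for all $u$,
$$-\log p_q(o_j)\ge\frac{k^2}{16}-\frac{k^2}{32}=\frac{k^2}{32}.$$
The $j$th term is then at least $I_jk^2/(64n)=gI_jc_0p_1$.

Generate each example by first drawing its type, whose distribution does not depend on $J$. Let $N_j$ be the event that the outlier type of the block containing $j$ is never drawn. Then $\Pr(N_j)=(1-\frac1{2n})^n\ge\frac12$. On $N_j$ the sample does not depend on the index chosen in that block, so the event $N_j\cap F_j$ is independent of $I_j$. The expectation of the $j$th term is thus at least
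$$c_0p_1\Big(\Pr(N_j\cap F_j^c)+g\,\mathrm E\big[I_j\mathbf 1_{N_j\cap F_j}\big]\Big)=c_0p_1\Pr(N_j)\ge\frac{c_0p_1}2 .$$
Combine this with (3) and (4), and use $g\le3k/c_0$. The excess risk averaged over $J$ is at least
$$\frac{dc_0p_1}4=\frac{dk^2}{256gn}\ge\frac{c_0dk}{768n}\ge c\,\kappa\frac Mn .$$
Some value of $J$ attains at least this average. $\square$

### 4.2 Smoothed Log Loss

When $\alpha>0$ the loss is bounded, so rare outliers are harmless. The obstacle is now that the risk can have two separated minima. This is the familiar reason for slow rates in non-convex classes [13, 11]. The additional step needed here is to show that no Gaussian, of any variance, does better by compromising between the minima.

We obtain the two minima by anchoring one weight at two very different values. A fifth example penalizes mass on negative weights, which rules out wide Gaussians (proof in supplementary material).

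**Lemma 4 (Two Separated Optima).** *Fix $\alpha\in(0,1)$. There are constants $L,\xi_0>0$ and disjoint sets $Q_+,Q_-$ of one-dimensional Gaussians, all depending only on $\alpha$, with the following property. For every $0<\xi\le\xi_0$ there are distributions $P_+,P_-$ on $[-1,1]$ such that:*

1. *$\mathrm{KL}(P_+\|P_-)\le C_\alpha\xi^2$;*
2. *under $P_\pm$, the minimum of the smoothed risk over all Gaussians is attained at a point estimate $w_\pm\in[0,2L^2]$;*
3. *under $P_\pm$, every Gaussian outside $Q_\pm$ has risk at least $r(w_\pm)+c_\alpha\xi$.*

**Theorem 5 (Lower Bound for Smoothed Log Loss).** *For every $\alpha\in(0,1)$ there is $B_\alpha$ such that, for all $M,n\ge1$ and $B\ge B_\alpha$,*
$$\mathcal E^\alpha_{\rm Gau}\ge c_\alpha\sqrt{\min\{M,B^2,n\}/n}.$$

*Proof.* Let $B_\alpha=2L^2$ and $d=\min\{M,n,\lfloor B^2/B_\alpha^2\rfloor\}$. Set $\xi=\xi_1\sqrt{d/n}$, where $\xi_1\le\xi_0$ is a constant small enough that part 1 of Lemma 4 gives $\mathrm{KL}(P_+\|P_-)\le d/(2n)$. Consider the distributions $D_\omega$ of Lemma 1. The competitor with coordinates $w_{\omega_1},\dots,w_{\omega_d}$, followed by zeros, has norm at most $B$.

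The excess risk of a Gaussian $q$ is the average over $j\le d$ of the excess risks of its marginals $q_j$. These are non-negative by part 2. Estimate $\omega_j$ to be $+$ exactly when $q_j\in Q_+$. An error implies $q_j\notin Q_{\omega_j}$, and it occurs with probability at least $1/4$. By part 3, the expected excess risk averaged over $\omega$ is at least $c_\alpha\xi/4$. $\square$

## 5 Matching Upper Bounds

### 5.1 A Gaussian from the Moments of a Tempered Posterior

Let $\pi_1$ be the prior $\mathcal N(0,\frac{B^2}MI)$ conditioned on $\|w\|_2\le B$. For a temperature $T>0$ define
$$\pi_{t+1}(w)\propto\pi_t(w)\,e^{-\ell(w^Tz_t)/T},\qquad h_t=-T\log\mathrm E_{\pi_t}\big[e^{-\ell(w^Tz_t)/T}\big].$$
Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Before seeing example $t$, the algorithm selects
$$q_t=\mathcal N\big(m_t,\ \lambda\Sigma_t+\tau^2m_tm_t^T\big),\qquad\lambda=\frac1{128\Lambda},\tag{5}$$
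where $T$ and $\tau$ are set in Theorem 11. This is moment matching, as in expectation propagation [15], with two adjustments. The factor $\lambda$ keeps most of the Gaussian within the bulk of $\pi_t$. The rank-one term caps the loss on any example.

We start from the usual bound for exponential weights [22, 12, 7].

**Lemma 6.** *For any $z_1,\dots,z_n$ in the unit ball and any $\|\hat w\|_2\le B$, we have $\sum_th_t\le\sum_t\ell(\hat w^Tz_t)+2+TM\Lambda$. The same holds with any 1-Lipschitz function in place of $\ell$.*

*Proof.* The sum telescopes to $-T\log\mathrm E_{\pi_1}\exp(-\sum_t\ell(w^Tz_t)/T)$. Contract the ball of radius $B$ toward $\hat w$ by the factor $1/(nB)$. On the resulting set, the cumulative loss exceeds that of $\hat w$ by at most 2. The prior mass of the set is at least $(nB)^{-M}e^{-M/2}\ge e^{-M\Lambda}$. $\square$

It remains to bound the loss of $q_t$ by $h_t$. Both quantities depend only on the distribution of $w^Tz_t$, so this is a one-dimensional problem. We use two properties of log-concave distributions (proofs in supplementary material). The first says that the KL divergence controls changes in the mean and reductions in the variance.

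**Lemma 7.** *Let $\pi$ be a log-concave density on $\mathbb R$ with mean $\mu$ and variance $s^2$. Let $\rho$ be a density with mean $\bar\mu$, variance $\bar s^2$ and $K=\mathrm{KL}(\rho\|\pi)<\infty$. Put $\nu=\min\{1,\bar s^2/s^2\}$. For an absolute constant $C_1\ge1$,*
$$\frac{(\bar\mu-\mu)^2}{s^2}+(\nu-1-\log\nu)\le C_1K(1+K).$$

The second says that a narrow Gaussian has almost no more expected loss than a log-concave distribution with the same mean.

**Lemma 8.** *Let $\rho$ be a log-concave density on $\mathbb R$ with mean $\bar\mu$ and variance $\bar s^2$. If $0<v\le\lambda\bar s^2$, then $\mathrm E_{\mathcal N(\bar\mu,v)}[\ell]\le\mathrm E_\rho[\ell]+\bar s\,e^{-\Lambda}$.*

Write $G(\mu,v)=-\log\mathrm E_{\mathcal N(\mu,v)}[\sigma]$ for the log loss of a Gaussian prediction. The next lemma is the main step of the upper bound.

**Lemma 9 (Gaussian Prediction Against the Tempered Mixture).** *Let $\pi$ be a log-concave density on $[-B,B]$ with mean $\mu$ and variance $s^2$. Let $\rho\propto\pi e^{-\ell/T}$, $K=\mathrm{KL}(\rho\|\pi)$ and $h=-T\log\mathrm E_\pi[e^{-\ell/T}]$. Then $h\ge TK$. If in addition $T\ge C_1(1+K)/\lambda$, then*
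$$G(\mu,\lambda s^2)\le h+1/n .$$

*Proof.* The definition of $\rho$ gives $h=\mathrm E_\rho[\ell]+TK\ge TK$. The density $\rho$ is log-concave because $\ell$ is convex. With the notation of Lemma 7, apply the compression lemma to $-\ell$ and the Gaussians $\mathcal N(\bar\mu,\lambda\nu s^2)$ and $\mathcal N(\mu,\lambda s^2)$. This gives
$$G(\mu,\lambda s^2)\le\mathrm E_{\mathcal N(\bar\mu,\lambda\nu s^2)}[\ell]+\frac{(\bar\mu-\mu)^2}{2\lambda s^2}+\frac{\nu-1-\log\nu}2 .$$
We have $\nu s^2\le\bar s^2\le B^2$, so Lemma 8 bounds the first term by $\mathrm E_\rho[\ell]+1/n$. Lemma 7 bounds the sum of the other two by $C_1K(1+K)/\lambda\le TK$. $\square$

The effect of the rank-one term in (5) is as follows (proof in supplementary material).

**Lemma 10.** *For all $\mu\in\mathbb R$, $v\ge0$ and $0<\tau\le1$,*
$$G(\mu,v+\tau^2\mu^2)\le\min\{G(\mu,v)+\tau^2,\ 4/\tau^2\}.$$

**Theorem 11 (Regret of the Adjusted Gaussian).** *Let $M,n\ge 1$, $B\ge1$ and $T=5C_1\kappa/\lambda$. Set $\tau=0$ if $\kappa\ge\min\{B^{1/2},(B^2/M)^{1/3}\}$, and $\tau=1/\kappa$ otherwise. For every sequence $z_1,\dots,z_n$ in the unit ball and every $\|\hat w\|_2\le B$,*
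$$\sum_{t=1}^n-\log p_{q_t}(z_t)\le\sum_{t=1}^n\ell(\hat w^Tz_t)+CM\kappa\Lambda^2 .$$

*Proof.* We show that in every round
$$-\log p_{q_t}(z_t)\le h_t+1/n+\tau^2.\tag{6}$$
This is immediate if $z_t=0$. Otherwise, let $\pi$ be the distribution of $w^Tz_t$ under $\pi_t$, which is log-concave by (F1), and use the notation of Lemma 9. Then $h=h_t$, and the left side of (6) is $G(\mu,\lambda s^2+\tau^2\mu^2)$. Also $K=\mathrm{KL}(\pi_{t+1}\|\pi_t)$, because the ratio of these densities depends only on $w^Tz_t$. Our choice of $T$ ensures that $T\ge\kappa$ and that Lemma 9 applies whenever $K\le4\kappa$. There is one case for each term in the definition of $\kappa$.

*Case 1: $\kappa\ge B^{1/2}$.* The variation of $\ell$ on $[-B,B]$ is $\ell(-B)-\ell(B)=B$. Hence $\log(\rho/\pi)\le B/T$, and $K\le B/T\le\kappa$. Lemma 9 gives (6).

*Case 2: $\kappa\ge(B^2/M)^{1/3}$.* Let $\pi^\theta\propto\pi_t\,e^{-\theta\ell(w^Tz_t)}$. Differentiating $\mathrm{KL}(\pi^\theta\|\pi_t)$ in $\theta$ and applying (F3) gives
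$$K=\int_0^{1/T}\theta\,\mathrm{Var}_{\pi^\theta}\big[\ell(w^Tz_t)\big]\,d\theta\le\frac{B^2}{2MT^2}\le\kappa .$$
Again Lemma 9 gives (6).

*Case 3: neither inequality holds.* Then $\kappa\ge(n/M)^{1/3}$ and $\tau=1/\kappa$. If $K\le4\kappa$, (6) follows from Lemma 9 and the first bound of Lemma 10. If $K>4\kappa$, then $h\ge TK\ge4\kappa^2=4/\tau^2$, and (6) follows from the second bound of Lemma 10.

In all cases $n\tau^2\le M\kappa$. Summing (6) and applying Lemma 6 bounds the regret by $3+M\kappa+TM\Lambda\le CM\kappa\Lambda^2$. $\square$

### 5.2 Minimax Rates

**Corollary 12 (Minimax Rate for Log Loss).** *For all $M\ge2$, $n\ge1$ and $B\ge1$,*
$$c\,\varepsilon\le\mathcal E^0_{\rm all}\le C\,\varepsilon\Lambda,\qquad c\,\kappa\,\varepsilon\le\mathcal E^0_{\rm Gau}\le C\,\kappa\,\varepsilon\,\Lambda^2 .$$

*Proof.* The lower bounds are Theorem 3. For the upper bounds, draw $t$ uniformly from $\{1,\dots,n\}$ and output the single Gaussian $q_t$. Since $q_t$ is independent of $z_t$, its expected risk equals its expected loss on $z_t$. Theorem 11 therefore gives excess risk at most $CM\kappa\Lambda^2/n$. In the same way, outputting $\pi_t$ with $T=1$ gives $CM\Lambda/n$ by Lemma 6.

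The other two terms of $\varepsilon$ are achieved by point estimates. The choice $w=0$ has risk $\log2$, and averaged online gradient descent has excess risk at most $CB/\sqrt n$ [23]. $\square$

By the same conversion, when $2\le M\le\min\{n,B^2\}$ the regret in Theorem 11 is optimal up to $O(\Lambda^2)$ among forecasters that select a Gaussian before seeing the input.

**Corollary 13 (Minimax Rate for Smoothed Log Loss).** *For $\alpha\in(0,1)$, $M,n\ge1$ and $B\ge B_\alpha$,*
$$c_\alpha\sqrt{\frac{\min\{M,B^2,n\}}n}\le\mathcal E^\alpha_{\rm Gau}\le C_\alpha\sqrt{\frac{\min\{M,B^2,n\}}n},\qquad\mathcal E^\alpha_{\rm all}\le\frac{CM\Lambda}n .$$

*Proof.* The lower bound is Theorem 5. The function $f\circ\sigma$ is monotone, 1-Lipschitz and bounded by $\log(1/\alpha)$. The losses of point estimates thus form a bounded VC-subgraph class of dimension $O(M)$, and empirical risk minimization over the ball has excess risk at most $C_\alpha\sqrt{M/n}$ [21]. Its excess risk is also at most $CB/\sqrt n$ by Rademacher contraction [3], and at most $\log(1/\alpha)$.

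For $\mathcal E^\alpha_{\rm all}$, apply Lemma 6 to $f\circ\sigma$ with $T=1$. Then $h_t=f(p_{\pi_t}(z_t))$, and we output $\pi_t$ for a uniform $t$. $\square$

Setting the free parameter in Corollary 11 of [18] to $\sqrt{nM}$ gives excess risk $\sqrt{M/n}$ up to logarithms, for fixed $\alpha$ and $M\le n$. When also $B\ge\max\{\sqrt M,B_\alpha\}$, Corollary 13 shows that the variational algorithm analyzed there is minimax optimal among Gaussian learners up to these logarithms.

**Remark 1.** Theorem 3 concerns the Bayesian predictor $p_q$ itself, and it does not extend to predictors that are modified afterwards. Suppose that the learner alone is smoothed, as in [7], and predicts $(1-\frac1{2n})p_{q_t}+\frac1{4n}$. Take $\tau=0$ and $T=2C_1/\lambda$. The loss in round $t$ is at most $\min\{G(\mu,\lambda s^2)+1/n,\ \log(4n)\}$. If $K\le1$ then Lemma 9 applies, and if $K>1$ then $h_t\ge T\ge\log(4n)$. The regret against unsmoothed competitors is therefore $O(M\Lambda^2)$. This identifies the Gaussian tail as the source of the factor $\kappa$.

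## 6 Discussion

The paper determines how far agnostic bounds against point estimates can be improved, in logistic regression, while keeping a Gaussian posterior. For the smoothed loss, the $n^{-1/2}$ rate of variational inference is forced by the family, so changing the objective to direct loss minimization cannot improve it in the worst case. For log loss, Gaussians can do better than previously known, but they lose the polynomial factor $\kappa$ relative to unrestricted mixtures.

The results also show that smoothing changes the problem. In fixed dimension $M\ge2$ with $B=n$, and ignoring logarithms, the optimal rate is $n^{-2/3}$ with no smoothing and $n^{-1/2}$ when both the learner and the competitor are smoothed by a constant. The rate $n^{-1}$ is achievable when the learner alone is slightly smoothed.

The analysis has several limitations. The bounds are in expectation, and the learner in Corollary 12 uses a random stopping time and exact moments of a log-concave distribution. We do not know whether a deterministic learner, or a solution of the usual variational objective, attains the same rate. The log loss bounds leave a gap of order $\Lambda^2$. Finally, the constructions that separate Gaussians from mixtures use misspecified distributions, and the cost of a Gaussian posterior under a correct model remains to be determined.

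## References

[1] P. Alquier, J. Ridgway, and N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 2016.

[2] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.

[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[5] B.-E. Chérief-Abdellatif, P. Alquier, and M. E. Khan. A generalization bound for online variational inference. In *ACML*, 2019.

[6] F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

[7] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. In *COLT*, 2018.

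[8] E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. In *COLT*, 2014.

[9] R. Jézéquel, P. Gaillard, and A. Rudi. Efficient improper learning for online logistic regression. In *COLT*, 2020.

[10] R. Jézéquel, P. Gaillard, and A. Rudi. Mixability made efficient: fast online multiclass logistic regression. In *NeurIPS*, 2021.

[11] A. Juditsky, P. Rigollet, and A. B. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 2008.

[12] S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

[13] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] T. P. Minka. Expectation propagation for approximate Bayesian inference. In *UAI*, 2001.

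[16] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[17] I. Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

[18] R. Sheth and R. Khardon. Excess risk bounds for the Bayes risk using variational inference in latent Gaussian models. In *NIPS*, 2017.

[19] R. Sheth and R. Khardon. Pseudo-Bayesian learning via direct loss minimization with applications to sparse Gaussian process models. In *AABI*, 2019.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

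# Supplementary Material

## A Details for Section 4

**Proof of the first bound in Theorem 3 (all learners):** Let $d=\min\{M,n,\lfloor B\sqrt n\rfloor\}$ and $\theta=\sqrt{d/n}\le1$. Let $P_\pm$ output $1$ with probability $\sigma(\pm\theta)$ and $-1$ otherwise. Then $\mathrm{KL}(P_+\|P_-)=\theta\tanh(\theta/2)\le d/(2n)$, so Lemma 1 applies.

The competitor $\theta\omega$ has norm $d/\sqrt n\le B$. The excess risk against it is the average over $j$ of the KL divergence between Bernoulli distributions with parameters $\sigma(\theta\omega_j)$ and $p_q(e_j)$. Estimate $\omega_j$ by the sign of $p_q(e_j)-\frac12$. When this estimate errs, Pinsker's inequality shows that the $j$th divergence is at least $2(\sigma(\theta)-\frac12)^2\ge c\theta^2$. The expected excess risk is thus at least $c\theta^2/4$, and $\theta^2\ge\varepsilon/2$. $\square$

**Proof of Lemma 4 (two separated optima):** On $[0,1]$ the function $f$ is decreasing, with $f(1)=0$ and $1-\alpha\le|f'|\le(1-\alpha)/\alpha$. Also $0\le A\le f(0)$.

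For $L\ge16$ and $\theta\in[0,1]$, let $P_\theta$ be the distribution with the following weights, divided by their sum $1+1/\alpha$.

| Point | $2a/L$ | $-a/L$ | $2a/L^2$ | $-a/L^2$ | $1$ |
|---|---|---|---|---|---|
| Weight | $\theta\beta$ | $\theta(1-\beta)$ | $(1-\theta)\beta$ | $(1-\theta)(1-\beta)$ | $1/\alpha$ |

We describe a Gaussian over $w$ by the rescaled variable $U=w/L$. Its risk under $P_\theta$ is $(A^\star+R_\theta(U))/(1+1/\alpha)$, where
$$R_\theta(U)=\theta A(U)+(1-\theta)A(U/L)+\frac1\alpha f\big(\mathrm E\,\sigma(LU)\big).$$
Let $A_0=A(0)$ and $A_\infty=\lim_{u\to\infty}A(u)=(1-\beta)f(0)-A^\star$. Both are at least $c_0$ by (1). Put
$$\theta^\star=\frac{A_0}{A_0+A_\infty},\qquad\underline\theta=\tfrac12\min\{\theta^\star,1-\theta^\star\}.$$
We only consider $\theta\in[\underline\theta,1-\underline\theta]$. For a radius $\zeta\le1/4$ chosen below, define the disjoint sets of Gaussians
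$$Q_+=\{U:\mathrm E(U-1)^2\le\zeta^2\},\qquad Q_-=\{U:U/L\in Q_+\}.$$
The notation $o(1)$ refers to $L\to\infty$, uniformly in $\theta$ and $U$.

*Step 1: point estimates are optimal within $Q_+$ and $Q_-$.* For $U\sim\mathcal N(m,v)$ we have $\partial_v\mathrm E\,\sigma(tU)=\frac12t^2\,\mathrm E\,\sigma''(tU)$, and $A$ is continuously differentiable in $(m,v)\in\mathbb R\times[0,\infty)$. At $(1,0)$ it vanishes, and by (1) it has $\partial_vA\ge c_0$ there. For small enough $\zeta$ we therefore have
$$A\le c_0/4\quad\text{and}\quad\partial_vA\ge c_0/2\qquad\text{on }Q_+.\tag{7}$$
Next, for $U\sim\mathcal N(m,v)$ in $Q_+$ and any real $t$,
$$|\mathrm E\,\sigma(tU)-\sigma(tm)|\le\big(t^2e^{-|t|/2}+768\zeta^2\big)v.\tag{8}$$
To see this, apply Taylor's theorem on the event $|U-m|\le1/4$. The linear term has mean zero by symmetry. All intermediate points are at least $1/2$, and $|\sigma''(u)|\le e^{-|u|}$. The complementary event has probability at most $4^4\cdot3v^2\le768\zeta^2v$.

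In $R_\theta(U)$, all terms other than $\theta A(U)$ involve $\sigma(tU)$ with $|t|\le2a/L$ or $|t|\ge L$. The same holds for the terms of $R_\theta(LU)$ other than $(1-\theta)A(U)$. By (8), replacing $U$ with $m$ changes these terms by a total of at most $\alpha^{-1}(1+\alpha^{-1})(768\zeta^2+o(1))v$. By (7), it reduces the remaining term by at least $\underline\theta c_0v/2$.

We fix $\zeta$ small enough that the reduction dominates for all large $L$. Then $R_\theta(U)\ge R_\theta(m)$ and $R_\theta(LU)\ge R_\theta(Lm)$. Hence the minimum $\mu_\pm(\theta)$ of $R_\theta$ over $Q_\pm$ is attained at a constant in $[0,2L]$.

*Step 2: a lower bound for all Gaussians.* We claim that
$$R_\theta(U)\ge\begin{cases}\theta A(U)+(1-\theta)A_0-o(1)&\text{if }\mathrm EU^2\le L,\\[2pt] \theta A_\infty+(1-\theta)A(U/L)-o(1)&\text{if }\mathrm EU^2>L.\end{cases}\tag{9}$$
In the first case $\mathrm E|U/L|\le L^{-1/2}$, so $A(U/L)=A_0+o(1)$, and the last term of $R_\theta$ is non-negative.

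In the second case $\Pr(|U|\le L^{1/4})=o(1)$. Indeed, if the standard deviation is at least $L^{3/8}$, this follows from the bound on the Gaussian density. Otherwise $|\mathrm EU|\ge\sqrt L/2$, and it follows from Chebyshev's inequality. With $p=\Pr(U<0)$, we obtain $\mathrm E\,\sigma(-aU)=p+o(1)$ and $\mathrm E\,\sigma(LU)=1-p+o(1)$. The bounds on $f'$ then give
$$\theta A(U)\ge\theta A_\infty-\frac{1-\alpha}\alpha p-o(1),\qquad\frac1\alpha f\big(\mathrm E\,\sigma(LU)\big)\ge\frac{1-\alpha}\alpha p-o(1).$$
Adding these proves (9).

*Step 3: the two minima can be made equal.* For large $L$, the set $Q_+$ falls under the first case of (9) and $Q_-$ under the second. Moreover, $R_\theta(1)=(1-\theta)A_0+o(1)$ and $R_\theta(L)=\theta A_\infty+o(1)$. Thus
$$\mu_+(\theta)=(1-\theta)A_0+o(1),\qquad\mu_-(\theta)=\theta A_\infty+o(1).$$
Both functions are continuous in $\theta$, so they take a common value $\mu_0$ at some $\theta_0=\theta^\star+o(1)$. By (1) and (9), every Gaussian outside $Q_+\cup Q_-$ has $R_{\theta_0}\ge\mu_0+\underline\theta c_0\zeta^2-o(1)$.

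We now fix $L$ large enough that the preceding conclusions hold, that $\theta_0$ lies in the interior of $[\underline\theta,1-\underline\theta]$, and that the last bound is at least $\mu_0+\Gamma$, where $\Gamma=\underline\theta c_0\zeta^2/2$.

*Step 4: perturbation.* Choose $0<\xi_0\le\Gamma/f(0)$ with $\theta_0\pm\xi_0\in[\underline\theta,1-\underline\theta]$, and let $P_\pm=P_{\theta_0\pm\xi}$. The weights of these distributions are bounded away from zero and differ by at most $2\xi$, which gives part 1.

We have $R_{\theta_0\pm\xi}=R_{\theta_0}\pm\xi S$, where $S(U)=A(U)-A(U/L)$ and $|S|\le f(0)$. On $Q_+$, (1) gives $A(U/L)\ge c_0(1-2/L)^2\ge3c_0/4$. On $Q_-$ it gives $A(U)\ge c_0$. Together with (7), this shows that $S\le-c_0/2$ on $Q_+$ and $S\ge c_0/2$ on $Q_-$. It follows that
$$\min_{Q_\pm}R_{\theta_0\pm\xi}\le\mu_0-c_0\xi/2 .$$
On the other hand, $R_{\theta_0\pm\xi}\ge\mu_0$ outside $Q_\pm$. On $Q_\mp$ this follows from the sign of $S$, and elsewhere it follows from $\xi f(0)\le\Gamma$. The minimum over all Gaussians is therefore attained in $Q_\pm$, and by Step 1 it is attained at a point estimate. Returning to $w=LU$ gives parts 2 and 3. $\square$

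## B Details for Section 5

**Proof of Lemma 7 (moments and KL divergence):** By an affine change of variable, assume that $\mu=0$ and $s=1$. The case $K=0$ is trivial. Write $X$ for the underlying variable. The tail bound in (F2) gives $\mathrm E_\pi X^4\le C$, and $\log\mathrm E_\pi e^{\theta X}\le C\theta^2$ for $|\theta|\le1/2$.

The compression lemma yields $\theta|\bar\mu|\le K+C\theta^2$ for $0<\theta\le1/2$. Taking $\theta=\min\{\frac12,\sqrt K\}$ gives $|\bar\mu|\le C(\sqrt K+K)$, which bounds the first term.

The second term vanishes unless $\nu=\bar s^2<1$. Suppose first that $\nu\le e^{-6}$. The density $\pi$ is at most 1, and the differential entropy of $\rho$ is at most that of a Gaussian with variance $\nu$, which is less than $\frac32+\frac12\log\nu$. Therefore
$$K\ge-\tfrac12\log\nu-\tfrac32\ge-\tfrac14\log\nu,$$
and $\nu-1-\log\nu\le4K$.

Now suppose that $e^{-6}<\nu<1$. From $-\log\nu\le1/\nu-1$ we get $\nu-1-\log\nu\le e^6(1-\nu)^2$. Let $Y=(X-\bar\mu)^2/(1+\bar\mu^2)$. Then $\mathrm E_\pi Y=1$, $\mathrm E_\pi Y^2\le C$ and $\mathrm E_\rho Y\le\nu$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\log\mathrm E_\pi e^{\theta(1-Y)}\le C\theta^2/2$ for every $\theta>0$. The compression lemma gives $\theta(1-\nu)\le K+C\theta^2/2$. Optimizing over $\theta$ yields $(1-\nu)^2\le2CK$. $\square$

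**Proof of Lemma 8 (narrow Gaussians):** Let $\varphi(u)=\ell(\bar\mu+u)-\ell(\bar\mu)-\ell'(\bar\mu)u$. This function is convex, and $0\le\varphi(u)\le|u|$ because $\ell'\in[-1,0]$. Let $\bar\mu+X\sim\rho$ and $W\sim\mathcal N(0,v)$. Both $X$ and $W$ are centered, so it suffices to compare $\mathrm E\varphi(W)$ with $\mathrm E\varphi(X)$.

By (F2) the density of $X$ is at most $1/\bar s$, so $\mathrm E|X|\ge\bar s/4$. Its positive and negative parts thus satisfy $\mathrm EX_+=\mathrm EX_-\ge\bar s/8$. By Jensen's inequality,
$$\mathrm E\varphi(X)=\mathrm E\varphi(X_+)+\mathrm E\varphi(-X_-)\ge\varphi(\bar s/8)+\varphi(-\bar s/8)\ge\max_{|u|\le\bar s/8}\varphi(u).$$
Consequently,
$$\mathrm E\varphi(W)-\mathrm E\varphi(X)\le\mathrm E\big[|W|\,\mathbf 1_{|W|>\bar s/8}\big]\le\sqrt v\,e^{-\bar s^2/(128v)}\le\bar s\,e^{-\Lambda}.\qquad\square$$

**Proof of Lemma 10 (rank-one term):** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The logistic distribution is a scale mixture of centered Gaussians [2], so $\sigma(u)=\mathrm E\,\Phi(u/\sqrt R)$ for a positive random variable $R$. Hence
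$$e^{-G(\mu,v)}=\mathrm E\,\Phi\big(\mu/\sqrt{v+R}\big).$$
For $\mu\le0$ this is non-decreasing in $v$, and the first bound follows.

For $\mu>0$, write it as $\mathrm E\,\psi((v+R)/\mu^2)$ with $\psi(t)=\Phi(t^{-1/2})$. We have $|\psi'|\le\max_{u>0}u^3\phi(u)/2<1/4$. Adding $\tau^2\mu^2$ to $v$ adds $\tau^2$ to the argument of $\psi$. The probability thus falls by at most $\tau^2/4$ and remains at least $1/2$, so $G$ increases by at most $\tau^2/2$.

For the second bound, if $\mu\ge0$ then $G\le\log2$. If $\mu<0$, a Gaussian with mean $\mu$ and variance at least $\tau^2\mu^2$ is positive with probability at least
$$\Phi(-1/\tau)\ge\phi(1+1/\tau)\ge e^{-1-2/\tau^2}.$$
On this event $\sigma\ge1/2$. Therefore $G(\mu,v+\tau^2\mu^2)\le\log2+1+2/\tau^2\le4/\tau^2$. $\square$
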